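# The Exact Ratio of Minimum Spanning Tree Patching for the Gilmore–Gomory Bottleneck TSP, and a Dichotomy for Piecewise Polynomial Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a furnace that treats $n$ jobs. Job $i$ enters at temperature $\beta_i$ and leaves at $\alpha_i$. Between jobs, heating costs $f(x)\ge0$ per degree and cooling costs $g(x)\ge0$. Finding a cyclic order that minimizes the most expensive changeover is the Gilmore–Gomory bottleneck traveling salesman problem. When $f$ and $g$ are within a factor $\gamma$ of each other, Kao and Sanghi obtained ratio $2+\gamma$ by patching subtours along a minimum spanning tree.

We determine the best ratio this method can give, for every $\gamma\ge1$. It is $3$ for $\gamma\le2$, it is $(\gamma+3)/2$ for $\gamma\ge2+\sqrt5$, and it follows two rational functions in between. The same function is the exact worst-case gap of their lower bound, and an $O(n\log n)$ time algorithm attains it.

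We also classify the problem for fixed nonnegative $f,g$ made of finitely many polynomial pieces with rational data. If $fg=0$ almost everywhere, it is solvable in polynomial time. Otherwise, achieving ratio $3/2$ is NP-hard.

## 1 Introduction

Let $C_1,\dots,C_n$ be cities, where $C_i$ has coordinates $(\alpha_i,\beta_i)$. Given locally integrable densities $f,g\ge0$, the distance from $C_i$ to $C_j$ is $c(\alpha_i,\beta_j)$, where

$$c(x,y)=\begin{cases}\int_x^y f&\text{if }x\le y,\\[2pt] \int_y^x g&\text{if }x>y.\end{cases}$$

The densities are *$\gamma$-bounded* if $f\le\gamma g$ and $g\le\gamma f$. In running times, evaluating an integral counts as one step.

**Problem 1 (GG-BTSP).**
INPUT: *The coordinates of $n$ cities.*
OUTPUT: *A tour whose longest step is as short as possible. The length of that step is denoted by* OPT.

Gilmore and Gomory [6] solved the total-length version by starting with the sorted assignment and patching its subtours along a minimum spanning tree. They also solved GG-BTSP when one density vanishes identically. Vairaktarakis [9] proved GG-BTSP NP-hard for $f=g=1$.

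The best published ratio we know is $2+\gamma$, due to Kao and Sanghi [8]. They also patch along a minimum spanning tree, and they compare the result with a lower bound $c_{\rm LB}$ read off from that tree. They remark that their analysis leaves room for improvement. We ask how much can be gained by patching the tree in the best possible way. Deineko and Tiskin [3] studied the analogous question for double-tree shortcutting in the metric TSP.

**Results.** Let $\gamma_1=(3+\sqrt{13})/2\approx3.30$ and $\gamma_2=2+\sqrt5\approx4.24$. Define

$$R(\gamma)=\begin{cases}3&1\le\gamma\le2,\\[2pt] \dfrac{\gamma^2+3\gamma-1}{2\gamma-1}&2\le\gamma\le\gamma_1,\\[6pt] \dfrac{4\gamma+2}{\gamma+1}&\gamma_1\le\gamma\le\gamma_2,\\[6pt] \dfrac{\gamma+3}{2}&\gamma\ge\gamma_2,\end{cases}\qquad R_0(\gamma)=\max\Big\{2+\frac1\gamma,\ \frac{\gamma+3}2\Big\}.$$

1. Over $\gamma$-bounded densities, the supremum of $\mathrm{OPT}/c_{\rm LB}$ is exactly $R(\gamma)$. So is the worst-case ratio to OPT of the best patching of a minimum spanning tree. For constant densities with ratio $\gamma$, both values are exactly $R_0(\gamma)$.
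2. Under the same assumptions, these ratios are attained in $O(n\log n)$ time. They are below $2+\gamma$ for every $\gamma>1$, whereas the algorithm of [8] has ratio exactly $2+\gamma$.
3. Suppose the line splits into $m$ intervals, on each of which $f$ or $g$ vanishes. Then GG-BTSP can be solved exactly in $2^{O(m)}n^{O(1)}$ time. The solvable case of [6] is $m=1$.
4. Among fixed piecewise polynomial densities with finitely many pieces and rational data, these are the only solvable cases unless P = NP. In every other case, achieving ratio $3/2$ is NP-hard.

Item 1 limits the method and the lower bound of [8], while item 4 limits all polynomial time algorithms. We do not determine the best polynomial time ratio for a fixed pair of unequal constant densities.

**Paper Layout.** Section 2 interprets the results in two applications. Section 3 describes patchings by labellings. Section 4 constructs the extremal examples, and Section 5 gives the matching algorithm. Section 6 proves the dichotomy.

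## 2 Applications

In the furnace model of [6], suppose that moving toward room temperature is free and moving away from it costs energy. Then $f$ vanishes below room temperature and $g$ vanishes above it. Neither density vanishes identically and no finite $\gamma$ exists, so the bottleneck algorithms of [6, 8] give no guarantee. Item 3 solves this case exactly, with $m=2$. By item 4, adding any small constant cost in both directions on any short interval makes a piecewise polynomial model of this kind hard to approximate.

Kao and Sanghi use $f=g=1$ to reconstruct an order from noisy adjacency data, such as NMR spectra. For this case, item 1 shows that their factor $3$ cannot be lowered by reordering their exchanges, or by any analysis that uses $c_{\rm LB}$ as its only lower bound.

## 3 Preliminaries

### 3.1 Problem Definition

Sort the $\alpha$-values as $u_1\le\dots\le u_n$ and the $\beta$-values as $v_1\le\dots\le v_n$. The cities are then $(u_{h(j)},v_j)$ for a permutation $h$. Every choice of the two sequences and of $h$ defines an instance.

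A permutation $\sigma$ sends the city owning $u_i$ to the city owning $v_{\sigma(i)}$. It is a tour if and only if $h\sigma$ is a single cycle. Its cost is $\mathrm{cost}(\sigma)=\max_i c(u_i,v_{\sigma(i)})$.

### 3.2 Notations

Let $\Phi$ and $\Psi$ be antiderivatives of $f$ and $g$. Both are nondecreasing, and

$$c(x,y)=\max\{\Phi(y)-\Phi(x),\ \Psi(x)-\Psi(y)\}.$$

We write $[p,q]$ for an interval of indices and $s_j$ for the transposition of $j$ and $j+1$.

### 3.3 Concepts

**Exchange Graph.** The multigraph $\mathcal X$ has a vertex for each cycle of $h$. For $1\le j<n$, *edge $j$* joins the cycles containing $j$ and $j+1$. Its weight is

$$w_j=\max\{c(u_j,v_{j+1}),\ c(u_{j+1},v_j)\}.$$

Apart from loops, this is the graph of [8]. The bound $c_{\rm LB}$ is the maximum of $\mathrm{cost}(\mathrm{id})$ and the edge weights of a minimum spanning tree.

**Run and Patching.** A *run* of an edge set $S$ is a maximal interval $[p,q]$, $p<q$, whose edges $p,\dots,q-1$ all belong to $S$. A *pyramidal cycle* on $[p,q]$ moves forward from $p$ to $q$ through some interior indices in increasing order. It then returns through the others in decreasing order. A *patching* of $S$ is a permutation that is a pyramidal cycle on each run and fixes all other indices.

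**Label and Stretch.** Label an interior index $F$ if the forward path skips it, and $B$ if the backward path skips it. Pyramidal cycles correspond bijectively to labellings. For an interval $I=[i,k]$ of interior indices, put

$$F(I)=\Phi(v_{k+1})-\Phi(u_{i-1}),\qquad B(I)=\Psi(u_{k+1})-\Psi(v_{i-1}).$$

If all of $I$ has label $L$, its *value* is $L(I)$. Enlarging $I$ cannot decrease $F(I)$ or $B(I)$. A *stretch* is a maximal interval with a constant label. We write $F(j)$ and $B(j)$ for singletons.

**Sign and Size.** Index $j$ is *positive* if $u_j<v_j$ and *negative* if $u_j>v_j$. If $u_j=v_j$, we assign it either sign. Its *size* is $t_j=c(u_j,v_j)$. Its *natural label* is $F$ if it is positive and $B$ if it is negative. The natural labels are those used in [6] for the total-length objective.

All definitions are symmetric under exchanging $(u,\Phi,F,\text{positive})$ with $(v,\Psi,B,\text{negative})$.

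### 3.4 Lemmas

The first lemma is the bottleneck form of classical subtour patching; see [6, 7] and [8, Lemmas 8 and 9]. We include a short proof.

**Lemma 1.**
1. *Every patching of a spanning tree of $\mathcal X$ is a tour.*
2. *For every tour, some patching of some spanning tree costs no more.*
3. *For every patching of $S$ and every $S'\subseteq S$, some patching of $S'$ costs no more.*

*In particular, $\mathrm{OPT}\ge c_{\rm LB}$.*

*Proof.* The patchings of $S$ are exactly the products of the $s_j$, $j\in S$, each taken once, in any order. Indeed, different runs commute. In a product of $s_p,\dots,s_q$, the factor $s_q$ can be moved to one end. Multiplying a pyramidal cycle on $[p,q]$ by $s_q$ on the left or right inserts $q+1$ just before or just after $q$. The description follows by induction.

If $S$ is a spanning tree, each factor joins two cycles as we multiply $h$ by the factors in turn. This proves Statement 1.

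For $i<k$ and $j<l$, monotonicity of $\Phi$ and $\Psi$ gives

$$\max\{c(u_i,v_j),c(u_k,v_l)\}\le\max\{c(u_i,v_l),c(u_k,v_j)\}.$$

So undoing an inversion never raises the cost; that is, cost is monotone in the Bruhat order. By the subword property [1, Theorem 2.2.2], a reduced subword of a reduced word for $\sigma$ represents a permutation below $\sigma$ in that order. Words with distinct letters are reduced, so Statement 3 follows.

The letters of a reduced word for a tour $\sigma$ form a connected spanning subgraph of $\mathcal X$. Otherwise the indices of one component would be invariant under both $h$ and $\sigma$. Keep one occurrence of each edge of a spanning tree of this subgraph. This proves Statement 2.

The last assertion follows from Statement 2 and from Statement 3 with $|S'|\le1$. □

**Lemma 2.** *A patching of $S$ costs at least the value of each of its stretches. It costs at most $T$ if $\mathrm{cost}(\mathrm{id})$, all weights in $S$, and all stretch values are at most $T$.*

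*Proof.* Each arc is a fixed point, joins adjacent indices of a run, or skips one stretch. A forward arc $i\to k$ skipping $I$ costs $\max\{F(I),\Psi(u_i)-\Psi(v_k)\}$. The second term is at most $c(u_i,v_i)$. Backward arcs are symmetric. □

**Lemma 3.** *Let $f,g$ be $\gamma$-bounded, and consider a run whose weights are at most $1$. The following statements and their symmetric versions hold for interior indices.*

1. *For an interval $I$ and a label $L$, let $I'\subseteq I$ consist of the indices for which $L$ is natural. Then*
$$L(I)\le|I|+1-\sum_{j\in I'}t_j+\gamma\sum_{j\in I\setminus I'}t_j.\tag{1}$$
2. *If $j+1$ is positive, then $B(j)\le1+\gamma(1-t_{j+1})$.*
3. *$B(j)+B(j+1)\le\gamma+3$.*

*Proof.* Statement 1: We have

$$F([i,k])=\sum_{j=i-1}^{k}\big(\Phi(v_{j+1})-\Phi(u_j)\big)+\sum_{j=i}^{k}\big(\Phi(u_j)-\Phi(v_j)\big).\tag{2}$$

Each term of the first sum is at most $1$. A term of the second equals $-t_j$ if $j$ is positive, and is at most $\gamma t_j$ if $j$ is negative.

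Statement 2: Since $\Phi(u_{j+1})-\Phi(u_j)\le1-t_{j+1}$,

$$B(j)=\big(\Psi(u_j)-\Psi(v_{j-1})\big)+\big(\Psi(u_{j+1})-\Psi(u_j)\big)\le1+\gamma(1-t_{j+1}).$$

Statement 3: We have

$$B(j)+B(j+1)=\sum_{i=j-1}^{j+1}\big(\Psi(u_{i+1})-\Psi(v_i)\big)+\big(\Psi(v_{j+1})-\Psi(u_j)\big).$$

The sum is at most $3$, and the last term is at most $\gamma\,c(u_j,v_{j+1})\le\gamma$. □

## 4 Lower Bound on the Ratio of Minimum Spanning Tree Patching

A *chain* is an instance with $h=\mathrm{id}$ and with both sequences strictly increasing. Its exchange graph is a path, so its only spanning tree is a single run. By Lemmas 1 and 2, to prove $\mathrm{OPT}\ge T$ for a chain it suffices to find a stretch of value at least $T$ in every labelling.

We build three families of chains.

**Lemma 4.** *For $f=1$ and $g=\gamma\ge1$, some chain has $c_{\rm LB}=1$ and $\mathrm{OPT}\ge(\gamma+3)/2$.*

*Proof.* Take $n\ge\gamma+4$ and

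$$u_j=j\,\frac{\gamma+1}{2\gamma},\qquad v_j=u_j+\frac{\gamma-1}{2\gamma}.$$

Every weight is $1$ and every size is less than $1$. Every interior index has $B(j)=(\gamma+3)/2$. If the label $B$ is never used, the single stretch has value at least $(n-1)/2\ge(\gamma+3)/2$. □

In the second family, cheap labellings must alternate, but the two ends require opposite parities.

**Lemma 5.** *For $f=1$ and $g=\gamma\ge1$, there are chains with $\mathrm{OPT}/c_{\rm LB}\ge2+1/\gamma-o(1)$.*

*Proof.* Use the indices $-k,\dots,k$, where $k\to\infty$. Put

$$d=\frac{\gamma-1}{\gamma+1},\qquad \xi_j=\frac{(-1)^j j}{2k},\qquad u_j=j-\xi_j,\qquad v_j=j+\xi_j+d.$$

Both sequences increase strictly, because $|\xi_j|+|\xi_{j+1}|<1$. The arc $i\to l$ costs

$$\max\{z+d,\ -\gamma(z+d)\},\qquad\text{where } z=l-i+\xi_i+\xi_l.$$

If $|l-i|\le1$, then $|z|\le1+\frac1{2k}$. Hence $c_{\rm LB}\le\frac{2\gamma}{\gamma+1}+o(1)$.

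We claim that every pyramidal cycle has an arc with $|z|\ge3-\frac3{2k}$. An arc with $|l-i|\ge4$ has $|z|\ge3$. An arc with $|l-i|=3$ has $|\xi_i+\xi_l|=\frac3{2k}$, which also suffices.

If there is no arc of either kind, the labels alternate. The indices $k-1$ and $1-k$ then have the same label, so the two arcs skipping them have the same value $l-i\in\{2,-2\}$. For one of these arcs $\xi_i+\xi_l=1-\frac1k$, and for the other $\xi_i+\xi_l=-(1-\frac1k)$. One of them therefore has $|z|=3-\frac1k$. This proves the claim.

Thus $\mathrm{OPT}\ge\min\{3+d,\gamma(3-d)\}-o(1)=\frac{4\gamma+2}{\gamma+1}-o(1)$. □

The third family uses varying densities. We first show that (1) can be made tight for all intervals at once.

**Lemma 6.** *Prescribe signs and sizes $t_1,\dots,t_n\in[0,1-1/\gamma]$, with $t_j+t_{j+1}\le1-1/\gamma$ whenever $j$ and $j+1$ have the same sign. There is a chain with these signs and sizes such that $f,g$ are positive $\gamma$-bounded step functions, $c_{\rm LB}=1$, and (1) always holds with equality.*

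*Proof.* Place consecutive segments $J_1,K_1,J_2,\dots,K_{n-1},J_n$ on the line. Give $J_j$ length $t_j$ and $K_j$ length $1$.

- If $j$ is positive, let $J_j=[u_j,v_j]$ and put $(f,g)=(1,\gamma)$ there.
- If $j$ is negative, let $J_j=[v_j,u_j]$ and put $(f,g)=(\gamma,1)$ there.
- On $K_j$, let $f$ be $1$ minus the total size of the positive indices among $j,j+1$. Define $g$ in the same way from the negative ones. Both values lie in $[1/\gamma,1]$.
- Elsewhere put $f=g=1$.

Then $\Phi(v_{j+1})-\Phi(u_j)=\Psi(u_{j+1})-\Psi(v_j)=1$ for all $j$. Every estimate applied to (2), or to its symmetric version, is an equality. □

In the next construction, a label forced at each end propagates inward through decreasing sizes, until it forces an expensive stretch at the center.

**Lemma 7.** *Let $2<\gamma<\gamma_2$, and let $r$ satisfy*

$$\max\Big\{0,\frac{\gamma-3}2\Big\}<r<\min\Big\{\frac{(\gamma-1)(\gamma-2)}{2\gamma-1},\ \frac{\gamma-1}{\gamma+1}\Big\}.\tag{3}$$

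*Some chain with positive $\gamma$-bounded step densities has $c_{\rm LB}=1$ and $\mathrm{OPT}\ge3+r$.*

*Proof.* Put

$$\eta=\frac{1+r}\gamma,\qquad\mu=1-\frac1\gamma-\eta,\qquad\delta=1-r-\eta.$$

The two upper bounds in (3) say that $(\gamma-1)\mu>r$ and $\delta>0$. The bound $r>(\gamma-3)/2$ says that $\mu<\eta$. We can therefore choose

- $0=x_0<x_1<\dots<x_k=\mu$ with steps at most $\delta$, and
- $\mu=y_0<y_1<\dots<y_l=\eta$ with steps at most $(\gamma-1)\mu-r$.

Since $y_i\ge\mu$, we have $\gamma y_i-y_{i+1}\ge r$.

Form the following sequence of sizes. It starts with positive sign, and the sign changes exactly at the bars:

$$\eta,x_0\mid\eta,x_1\mid\cdots\mid\eta,x_k\mid y_1\mid y_2\mid\cdots\mid y_l.$$

The entry $x_k$ also serves as $y_0$. Extend the sequence to the left by reflecting it about its first entry, so that its center reads $x_0,\eta,x_0$. Then append an entry of size $0$ at each end. Lemma 6 applies, because $\eta+x_i\le\eta+\mu=1-1/\gamma$.

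Suppose that some labelling has all stretch values below $3+r$. Then every interval with a constant label has value below $3+r$. We compute these values from (1), and call an entry natural if it has its natural label.

*Step 1.* Every entry of size $\eta$ is natural. Otherwise it would have value $2+\gamma\eta=3+r$. In particular, $y_l$ is natural.

*Step 2.* If $y_{i+1}$ is natural, so is $y_i$. Otherwise the two entries, which have opposite signs, would share a label. Their value would be $3+\gamma y_i-y_{i+1}\ge3+r$. Hence $y_0=x_k$ is natural.

*Step 3.* If $x_{i+1}$ is natural, so is $x_i$. Otherwise the consecutive entries $x_i,\eta,x_{i+1}$ would share a label. Their value would be

$$4+\gamma x_i-\eta-x_{i+1}\ge4-\eta-\delta=3+r.$$

These steps apply to both halves, so the three central entries are natural. They are all positive, and together they have value $4-\eta=3+r+\delta$. This is a contradiction. □

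**Theorem 1.** *For every $\gamma\ge1$ and $\varepsilon>0$, there are instances of each of the following kinds with positive $\gamma$-bounded step densities and $c_{\rm LB}>0$.*

1. *$\mathrm{OPT}\ge(R(\gamma)-\varepsilon)\,c_{\rm LB}$.*
2. *The minimum spanning tree is unique, and each of its patchings costs at least $(R(\gamma)-\varepsilon)\,\mathrm{OPT}$.*

*Both statements hold for $f=1$, $g=\gamma$ with $R_0$ in place of $R$.*

*Proof.* Statement 1: For $\gamma\le2$, use Lemma 5 with $f=g=1$. For $\gamma\ge\gamma_2$, use Lemma 4. For $2<\gamma<\gamma_2$, the range (3) is nonempty and its upper end is $R(\gamma)-3$, so Lemma 7 applies. For $R_0$, use Lemmas 4 and 5.

Statement 2: Start with one of these chains, and let $T$ be its value of $c_{\rm LB}$. For each edge $j$, add two consecutive indices to the right of all existing ones, each with $u=v$. Space them so that the edge between them has weight $(1+\varepsilon')T$. Place them far enough away that the edge from the preceding index has weight above $T$. Choose $h$ to have one cycle for each old index, with the two new indices in the cycles of $j$ and $j+1$ respectively.

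The old path is the unique minimum spanning tree. Each of its patchings costs at least the optimum of the chain. The added pairs form another spanning tree, whose runs are single edges. Hence the new optimum is at most $(1+\varepsilon')T$. Let $\varepsilon'\to0$. □

**Theorem 2.** *For $f=1$ and $g=\gamma\ge1$, Algorithm Approx-BTSP of [8] has worst-case ratio exactly $2+\gamma$, even on three cities.*

*Proof.* The upper bound is [8, Theorem 2]. For $0<\varepsilon<1/\gamma$, take the chain

$$(-\varepsilon,-1/\gamma),\qquad(0,1),\qquad(1+1/\gamma,1+\varepsilon).$$

Here $c_{\rm LB}=1+\varepsilon$. The first exchange of Approx-BTSP creates the arcs $1\to2$ and $2\to1$. The arc $2\to1$ costs $1\le c_{\rm LB}$, so its Step 5b next exchanges this arc with $3\to3$. That creates $3\to1$, of cost $2+\gamma$. The tour $1\to3\to2\to1$ costs $1+2\varepsilon$. □

## 5 Approximation Algorithm Matching the Lower Bound

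In Lemmas 8 to 10, the densities are $\gamma$-bounded and we label a run whose weights are at most $1$. Each proof gives a linear time procedure.

---

**Algorithm 1** Label-and-Patch

1. Sort the coordinates and construct $\mathcal X$.
2. Compute a minimum spanning tree $S$ and the bound $c_{\rm LB}$.
3. If $c_{\rm LB}=0$, output any patching of $S$ and stop. Otherwise divide $f$ and $g$ by $c_{\rm LB}$.
4. Label each run of $S$. Use Lemma 10 if the densities are constant. Otherwise use Lemma 8 if $\gamma\le\gamma_1$, and Lemma 9 if $\gamma>\gamma_1$.
5. Output the corresponding patching.

---

**Lemma 8.** *Let $\theta=\max\{0,\frac{\gamma-2}{2\gamma-1}\}$. Some labelling has all stretch values at most $Q=3+(\gamma-1)\theta$.*

*Proof.* Call a label *acceptable* for $j$ if it is natural for $j$ or if $t_j\le\theta$. We work from left to right, maintaining this invariant: the first unlabelled index $j$ is to begin a new stretch, with a prescribed label that is acceptable for it. Initially we prescribe the natural label.

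By symmetry, suppose the prescribed label is $F$. Since $\theta\le1$, inequality (1) gives $F(j)\le2+\gamma\theta\le Q$. Use the first of the following cases that applies.

*Case 1: $j$ is the last interior index, or $B$ is acceptable for $j+1$.* Make $\{j\}$ a stretch, and prescribe $B$ for the next index, if any.

In the other two cases, $j+1$ is positive and $t_{j+1}>\theta$.

*Case 2: $j+1$ is the last interior index, or $B$ is acceptable for $j+2$.* Make $[j,j+1]$ a stretch, and prescribe $B$ for the next index, if any. By (1), the value is at most $3+\gamma\theta-\theta=Q$.

*Case 3: $j+2$ is positive and $t_{j+2}>\theta$.* Label $j$ with $F$ and $j+1$ with $B$, and prescribe the natural label $F$ for $j+2$. By Lemma 3(2), $B(j+1)\le1+\gamma(1-\theta)$. This is at most $Q$ because $(2\gamma-1)\theta\ge\gamma-2$. □

**Lemma 9.** *Some labelling has all stretch values at most $Q=\max\{\frac{4\gamma+2}{\gamma+1},\frac{\gamma+3}2\}$.*

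*Proof.* Split the interior into maximal blocks of equal sign. We label each block so that it begins and ends with its natural label. Then no stretch crosses between blocks.

Consider a positive block; negative blocks are symmetric. Within it, an $F$-stretch of at most two indices has value at most $3\le Q$ by (1).

While at least four indices remain, Lemma 3(3) shows that the second or the third of them has $B$-value at most $(\gamma+3)/2$. Write $FB$ or $FFB$ accordingly. This eventually leaves one, two or three indices.

If one or two remain, label them $F$. If three remain, let $j$ be the middle one. If $B(j)\le Q$, write $FBF$. Otherwise (1) gives $t_j>(Q-2)/\gamma$, and we write $FFF$. The value of this stretch is at most $4-(Q-2)/\gamma$, which is at most $Q$ because $(\gamma+1)Q\ge4\gamma+2$. □

**Lemma 10.** *If the densities are positive constants with ratio $\gamma$, some labelling has all stretch values at most $R_0(\gamma)$.*

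*Proof.* By symmetry, let $g=\gamma f$. For $k\in\{j,j+1\}$,

$$F([j,k])=\big(\Phi(v_j)-\Phi(u_{j-1})\big)+\big(\Phi(u_k)-\Phi(v_j)\big)+\big(\Phi(v_{k+1})-\Phi(u_k)\big).$$

The outer terms are at most $1$. The middle term is at most $(\Psi(u_{j+1})-\Psi(v_j))/\gamma\le1/\gamma$. So every $F$-stretch of at most two indices has value at most $2+1/\gamma$.

While at least three interior indices remain, write $FB$ or $FFB$, choosing the $B$-value to be at most $(\gamma+3)/2$ by Lemma 3(3). Label the remaining indices $F$. □

**Theorem 3.** *For $\gamma$-bounded densities, Label-and-Patch runs in $O(n\log n)$ time and returns a tour of cost at most $R(\gamma)\,c_{\rm LB}$. For positive constant densities with ratio $\gamma$, the cost is at most $R_0(\gamma)\,c_{\rm LB}$. Hence all bounds in Theorem 1 are tight.*

*Proof.* Sorting and finding the tree take $O(n\log n)$ time, and the rest takes linear time. The output is a tour by Lemma 1(1).

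If $c_{\rm LB}=0$, all sizes and all weights in $S$ vanish. By (2) and $\gamma$-boundedness, no stretch then has positive value. Otherwise Lemmas 8 to 10 bound the stretch values by the stated multiples of $c_{\rm LB}$. In both cases Lemma 2 bounds the cost.

Tightness follows because $c_{\rm LB}\le\mathrm{OPT}$ and OPT is at most the cost of the output. □

## 6 Lower Bound and Exact Algorithm for Fixed Densities

We now turn to arbitrary polynomial time algorithms. We begin with a form of the hardness theorem of Vairaktarakis [9]. We claim no novelty for it, and prove it because we need integer coordinates and threshold $1$. Encoding a graph in the exchange graph is an established technique [7], and spanning trees with conflicting edges are studied in [2].

**Lemma 11.** *From a cubic graph $\Gamma$ on $N$ vertices, one can construct in polynomial time $O(N)$ cities with integer coordinates in $[0,O(N)]$ with the following property. There is a tour whose steps $C_i\to C_j$ all satisfy $|\beta_j-\alpha_i|\le1$ if and only if $\Gamma$ has a Hamiltonian path.*

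*Proof.* Create a node $x$ for each vertex of $\Gamma$, and a node $(x,e)$ for each edge $e$ at $x$. List the following walks.

- For each edge $e=xy$, the *long* walk $x,(x,e),(y,e),y$.
- For each vertex $x$ with edges $e_1,e_2,e_3$, the two *short* walks $(x,e_1),x,(x,e_2)$ and $(x,e_2),x,(x,e_3)$.

Give each entry of each walk its own index $j$, with $u_j=v_j$ an integer. Use spacing $1$ within a walk and spacing $2$ between walks. Let $h$ have one cycle for each node, consisting of the indices of that node.

Take $f=g=1$. A run with two or more edges has a stretch of value at least $2$. By Lemmas 1 and 2, $\mathrm{OPT}\le1$ if and only if $\mathcal X$ has a spanning tree of walk edges in which no two are consecutive on a walk.

Suppose $\Gamma$ has a Hamiltonian path $P$. For $e\in P$, take the middle edge of its long walk. For $e\notin P$, take the two outer edges. At each $x$, at most two nodes $(x,e)$ are not yet joined to $x$. Join them using at most one edge from each short walk. The chosen edges connect all nodes, so they contain the required tree.

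Conversely, take such a tree. Call $e=xy$ *used* if the tree contains a path $x,(x,e),(y,e),y$. The middle edge of this path excludes the outer edges of the long walk, so its other two edges come from short walks. Hence each $x$ meets at most two used edges. The only neighbors of $(x,e)$ along walk edges are $x$ and $(y,e)$, so the used edges connect all vertices of $\Gamma$. They therefore contain a Hamiltonian path. □

**Theorem 4.** *Fix $f,g\ge0$ that are both continuous and positive at some point $x_0$. Put $a=f(x_0)$, $b=g(x_0)$ and $\gamma=\max\{a/b,b/a\}$. Unless P = NP, GG-BTSP with these densities has no polynomial time $\rho$-approximation for any constant $\rho<\frac32+\frac1{2\gamma}$.*

*Proof.* Hamiltonian path is NP-complete on cubic graphs [5, GT39]. Take the instance of Lemma 11 and add $d=(b-a)/(a+b)$ to every $\beta_i$.

First suppose the densities are the constants $a$ and $b$. A step whose original displacement $\beta_j-\alpha_i$ lies in $[-1,1]$ now costs at most

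$$T=a(1+d)=b(1-d)=\frac{2ab}{a+b}.$$

The original displacements are integers, so every other step costs at least $T+\min\{a,b\}=(\frac32+\frac1{2\gamma})T$.

For general $f,g$, replace $d$ by a close rational number. Then apply an increasing rational affine map that takes all coordinates into a fixed interval around $x_0$, on which $f$ and $g$ are within a factor $1\pm\varepsilon$ of $a$ and $b$. If both errors are small enough, the ratio between the two kinds of steps still exceeds $\rho$.

So when $\Gamma$ has a Hamiltonian path, a $\rho$-approximate tour uses only steps of the first kind. By Lemma 11, checking this decides whether $\Gamma$ has one. □

For the positive side, suppose the line is partitioned into $m$ intervals, called *zones*, and on each zone $\Phi$ or $\Psi$ is constant.

Fix $T\ge\mathrm{cost}(\mathrm{id})$. Call $[p,q]$ *feasible* if its edges have weight at most $T$ and some labelling of it has all stretch values at most $T$. Subintervals of feasible intervals are feasible, by restricting the labelling. An *obstruction* is a minimal infeasible interval with at least two edges.

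**Lemma 12.** *There are at most $4(m-1)$ obstructions.*

*Proof.* Let $[p,q]$ be an obstruction. By minimality, its edges have weight at most $T$, and $[p,q-1]$ has a labelling with all values at most $T$.

Suppose that $u_{q-2},u_q$ lie in one zone $U$, and $v_{q-2},v_q$ lie in one zone $V$. We obtain a contradiction by extending the labelling to the index $q-1$.

*Case 1: $\Phi$ is constant on $V$.* Use the label $F$. The resulting stretch $[i,q-1]$ has value

$$\Phi(v_q)-\Phi(u_{i-1})=\Phi(v_{q-1})-\Phi(u_{i-1}).$$

If $i<q-1$, this is the value of an old stretch. If $i=q-1$, it is at most $w_{q-2}$.

*Case 2: $\Psi$ is constant on $U$.* Use the label $B$. This is symmetric to Case 1.

*Case 3: $\Psi$ is constant on $V$ and $\Phi$ is constant on $U$.* Then $F(q-1)=\Phi(v_q)-\Phi(u_{q-1})\le T$, and likewise $B(q-1)\le T$. Choose a label that makes $\{q-1\}$ a stretch by itself.

Hence a zone boundary separates $u_{q-2}$ from $u_q$, or $v_{q-2}$ from $v_q$. Each of the $m-1$ boundaries does so for at most four values of $q$. Distinct obstructions have distinct right ends, by minimality. □

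**Theorem 5.** *If the line is partitioned into $m$ intervals, on each of which $f$ or $g$ vanishes almost everywhere, then GG-BTSP can be solved in $2^{O(m)}n^{O(1)}$ time.*

*Proof.* Try each value $T=c(u_i,v_j)$ with $T\ge\mathrm{cost}(\mathrm{id})$, and delete the edges of weight above $T$. By Lemmas 1 and 2, $\mathrm{OPT}\le T$ if and only if some remaining spanning tree omits an edge of every obstruction.

Feasibility of an interval can be tested in polynomial time by dynamic programming over the end and the label of the last stretch. So we can list the obstructions and find labellings of feasible runs.

By Lemma 12, the ends of the obstructions cut the sequence of edges into at most $8m$ pieces. The edge set of each obstruction is a union of pieces. Enumerate the families of pieces that contain a piece of every obstruction; there are at most $2^{8m}$.

For each family, look for a spanning tree that uses at most $|A|-1$ edges of each piece $A$ in the family. The pieces are disjoint, so these constraints define a partition matroid. Its intersection with the graphic matroid can be solved in polynomial time [4]. A tree omits an edge of every obstruction exactly when it satisfies the constraints of some family. □

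The dependence on $m$ is unlikely to be subexponential. Put $(f,g)=(1,0)$ and $(0,1)$ on alternate half-unit intervals. Distances between integers are then $|x-y|/2$, and the instance of Lemma 11 needs only $O(N)$ zones. A running time of $2^{o(m)}n^{O(1)}$ would therefore decide Hamiltonian path on cubic graphs in $2^{o(N)}$ time.

**Theorem 6.** *Fix nonnegative piecewise polynomial densities $f,g$ with finitely many pieces, rational coefficients and rational breakpoints. If $fg=0$ almost everywhere, then GG-BTSP is solvable in polynomial time. Otherwise it has no polynomial time $3/2$-approximation unless P = NP.*

*Proof.* Refine the pieces so that they are common to $f$ and $g$. If $fg=0$ almost everywhere, then on each piece one of the two polynomials is zero, and Theorem 5 applies with constant $m$. Otherwise both densities are positive at an interior point of some piece, and Theorem 4 applies. □

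## References

[1] A. Björner and F. Brenti, *Combinatorics of Coxeter Groups*, Springer, 2005.

[2] A. Darmann, U. Pferschy, J. Schauer, and G. J. Woeginger, *Paths, Trees and Matchings under Disjunctive Constraints*, Discrete Applied Mathematics, 159 (2011), pp. 1726–1735.

[3] V. Deineko and A. Tiskin, *Minimum-Weight Double-Tree Shortcutting for Metric TSP: Bounding the Approximation Ratio*, arXiv:0711.2399, 2007.

[4] J. Edmonds, *Matroid Intersection*, Annals of Discrete Mathematics, 4 (1979), pp. 39–49.

[5] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979.

[6] P. C. Gilmore and R. E. Gomory, *Sequencing a One State-Variable Machine: A Solvable Case of the Traveling Salesman Problem*, Operations Research, 12 (1964), pp. 655–679.

[7] P. C. Gilmore, E. L. Lawler, and D. B. Shmoys, *Well-Solved Special Cases of the Traveling Salesman Problem*, Technical Report UCB/CSD-84-208, University of California, Berkeley, 1984.

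[8] M.-Y. Kao and M. Sanghi, *An Approximation Algorithm for a Bottleneck Traveling Salesman Problem*, Journal of Discrete Algorithms, 7 (2009), pp. 315–326. Preliminary version in CIAC 2006. Numbering follows the authors' full manuscript.

[9] G. L. Vairaktarakis, *On Gilmore-Gomory's Open Question for the Bottleneck TSP*, Operations Research Letters, 31 (2003), pp. 483–491.
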